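# Min-Max Fuzzy Systems and Three-Layer Neural Networks Are Complementary: Lipschitz Functions That Are Easy for Both Are Close to Shallow Decision Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Three-layer neural networks and min-max fuzzy systems are both universal approximators. We determine which Lipschitz functions both of them can approximate with few units.

Let $f:[0,1]^n\to[0,1]$ be Lipschitz in the maximum norm. Suppose that $f$ is uniformly $\varepsilon$-close both to a three-layer network with $N$ neurons and to a min-max system with $R$ rules. We prove that $f$ can then be computed with accuracy $5\varepsilon$ by adaptively reading only $O(\log^4(2N)\cdot\log(2R))$ of its inputs. The constant depends only on $\varepsilon$ and the Lipschitz constant, and the weights are unrestricted. Conversely, a Lipschitz function computable from few readings is easy for both techniques. So, if "easy" means quasi-polynomial size at each fixed accuracy, the two techniques share exactly the functions close to decision trees of polylogarithmic depth.

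A similar bound holds for Mamdani controllers with few output terms and any defuzzification. The main step is a bound $O(\log^2(2N))$, with optimal exponent, on the block sensitivity of a Lipschitz function approximated by $N$ neurons.

## 1 Formulation of the Problem: Do We Need Both Fuzzy and Neural Techniques?

**Fuzzy techniques without experts: a known explanation.** Kreinovich, Nguyen, and Sriboonchitta [9] asked why fuzzy techniques succeed on pure data. Their answer is based on speed. They build computations from layers of linear units (L), non-linear units with one input (NL), and Min and Max units, and they look for universal approximators with the fewest layers. In the smooth case, they arrive at L-NL-L, the three-layer neural network. In the discrete case, they arrive at NL-Min-Max and NL-Max-Min, the Mamdani and logical fuzzy systems.

**What this explanation leaves open.** The argument assumes unlimited parallelism, so it counts layers but not units. If every small rule base could be replaced by a small neural network, fuzzy techniques would add little to what we can compute. To understand their role, we need to know which functions are easy for both techniques.

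**What is known.** The fuzzy literature has mostly stressed that the two techniques can imitate each other, either without a bound on size or with specially chosen operations [2, 3, 4]. Claims of universal approximation are critically examined in [8].

In neural network theory, exponential lower bounds for three layers have been proved for specially constructed functions, starting with [6]. Safran, Reichman, and Valiant obtained such a bound for a Lipschitz function and constant accuracy, under a restriction on the weights [15]. They also studied the maximum, with restricted weights and polynomially small error [14]. Zhu and Ren [16] constructed functions on a cube that are hard for arbitrary weights and activations. Kumar [10] studied the norm of the weights needed to represent decision trees.

These results exhibit hard functions. We know of no earlier description of all the functions that both techniques handle efficiently.

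**What this paper does.** We give such a description for Lipschitz functions and worst-case error. A function is easy for both techniques only when its approximate value can always be found by looking at a few inputs. Thus, *every* other Lipschitz function with a small rule base is hard for three-layer neural networks, and vice versa. All proofs are in the Appendix.

*Comment.* Several ideas in the proofs are borrowed.

- Block sensitivity, and its use in building decision trees, come from Nisan [11] and Beals et al. [1].
- Bounding block sensitivity by Markov's inequality is due to Nisan and Szegedy [12].
- Shortening conjunctions by a random restriction goes back to [7].
- Rank bounds for matrices of derivatives are classical [13]. The closest use is in [16], where they remove the restriction on weights.

## 2 Functions That Are Easy for Both Techniques Are Close to Shallow Trees: Main Results

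**Which functions we consider.** Inputs come from measurements, and all of them may be slightly wrong at once. We therefore consider functions $f:[0,1]^n\to[0,1]$ that are *$\Lambda$-Lipschitz* in the sense that
$$|f(x)-f(y)|\le\Lambda\cdot\max_i|x_i-y_i|.$$
A min-max system with $\Lambda$-Lipschitz membership functions has this property, however many inputs and rules it has.

Throughout, $\Lambda\ge1$, $0<\varepsilon\le1/20$, and $\log$ is the binary logarithm. The letter $C$ denotes constants that depend only on $\Lambda$ and $\varepsilon$. Two functions are *$\varepsilon$-close* if they differ by at most $\varepsilon$ everywhere on $[0,1]^n$.

**Definition 1.**

- A *neural network with $N\ge1$ neurons* is a function $\sum_{k=1}^N s_k(w_k\cdot x)$, where $w_k\in\mathbb R^n$ and the $s_k$ are locally bounded Borel functions. Biases and output weights are absorbed into the $s_k$.
- A *min-max system with $R\ge1$ rules* is a function of Mamdani type, $\max_{k\le R}\min_{i\le n}\mu_{ki}(x_i)$, or of logical type, $\min_{k\le R}\max_{i\le n}\mu_{ki}(x_i)$. The membership functions $\mu_{ki}$ are arbitrary real-valued functions.
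- A *decision tree of depth $D$* reads at most $D$ inputs, choosing each one on the basis of the values already read, and then returns a number.

By $N_\varepsilon(f)$, $R_\varepsilon(f)$, and $D_\varepsilon(f)$, we denote the smallest $N$, $R$, and $D$ for which such a function is $\varepsilon$-close to $f$.

**Main result.** The two sizes cannot both be small unless the depth is very small.

**Proposition 1.** *For every $n$ and every $\Lambda$-Lipschitz function $f$,*
$$D_{5\varepsilon}(f)\le C_0\,\Lambda^5\varepsilon^{-9}\cdot\log^4\big(2N_\varepsilon(f)\big)\cdot\log\big(2R_\varepsilon(f)\big),$$
*where $C_0$ is an absolute constant.*

The converse is much simpler.

**Proposition 2.** *If $f$ is $\Lambda$-Lipschitz and $D=D_\varepsilon(f)$, then*
$$R_{2\varepsilon}(f)\le C^D\quad\text{and}\quad N_{3\varepsilon}(f)\le\big(C(D+1)\big)^D.$$
*The first bound holds for each of the two types of min-max systems.*

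Call a sequence *polylogarithmic* if, for large $n$, it is bounded by a power of $\log n$. Call it *quasi-polynomial* if its logarithm is polylogarithmic. Propositions 1 and 2 immediately give the following description.

**Corollary.** *Let $f_n:[0,1]^n\to[0,1]$ be $\Lambda$-Lipschitz, with $\Lambda$ independent of $n$. The following are equivalent:*

- *for every $\varepsilon$, both $N_\varepsilon(f_n)$ and $R_\varepsilon(f_n)$ are quasi-polynomial;*
- *for every $\varepsilon$, the depth $D_\varepsilon(f_n)$ is polylogarithmic.*

**Discussion.** Suppose that these functions really need many inputs, say $D_{5\varepsilon}(f_n)\ge n^\alpha$ with $\alpha>0$.

- If polynomially many rules suffice, then at least $2^{n^{\alpha/4-o(1)}}$ neurons are needed.
- If polynomially many neurons suffice, then at least $2^{n^{\alpha-o(1)}}$ rules are needed.

The first statement gives a reason for using fuzzy techniques that has nothing to do with experts. The second limits attempts to explain a neural network by min-max rules: a short explanation, accurate on the whole cube, exists only if a shallow tree would also do.

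**What if we defuzzify?** In a Mamdani controller, each rule concludes with one of $T$ output terms, such as "brake slightly". The degree of the $l$-th term is the largest degree of a rule with this conclusion. The output fuzzy set is determined by these $T$ degrees, and hence so is the result of centroid or any other defuzzification.

**Definition 2.** Let rules $r_k(x)=\min_i\mu_{ki}(x_i)$, $1\le k\le R$, be divided into $T$ non-empty groups, and let $M_l(x)$ be the maximum of the $r_k(x)$ in group $l$. A *controller with $R$ rules and $T$ output terms* is a function $\Phi(M_1(x),\ldots,M_T(x))$, where $\Phi$ is arbitrary.

**Proposition 3.** *If a $\Lambda$-Lipschitz function $f$ is $\varepsilon$-close to a controller with $R$ rules and $T$ output terms, then*
$$D_{8\varepsilon}(f)\le C\cdot T\cdot\log^6\big(2N_\varepsilon(f)\big)\cdot\log(2R).$$
*The same holds if the minimum in the rules is replaced by any t-norm, provided that each $\mu_{ki}$ takes values in $[0,1]$ and either is identically $1$ or vanishes at an endpoint of $[0,1]$.*

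*Comment.* The last condition holds for triangular and trapezoidal membership functions that vanish somewhere on $[0,1]$. Products of Gaussian membership functions are not covered.

## 3 Why Are Fuzzy Rules Hard for Three-Layer Neural Networks?

**Main idea.** A rule base can easily watch for many unrelated events, each of which changes the decision on its own: it needs one rule per event. A three-layer neural network can watch for very few such events.

**Definition 3.** A set $B$ of inputs is *$\gamma$-sensitive at $x$* if some $y\in[0,1]^n$ that differs from $x$ only on $B$ satisfies $|f(y)-f(x)|>\gamma$. The *block sensitivity* $b_\gamma(f)$ is the largest number of pairwise disjoint sets that are $\gamma$-sensitive at the same point.

**Proposition 4.** *For every $\Lambda$-Lipschitz function $f$,*
$$b_{3\varepsilon}(f)\le10^6\,\Lambda^2\varepsilon^{-4}\cdot\log^2\big(2N_\varepsilon(f)\big).$$

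**Example.** The system $\max_{j\le m}\min(x_{2j-1},x_{2j})$ has $m$ rules with two conditions each. It has $m$ disjoint sensitive sets at $x=0$. So, for fixed $\varepsilon$, it needs $2^{\Omega(\sqrt m)}$ neurons, whatever their weights and activation functions.

**Why the rules are also needed.** For Boolean functions, small block sensitivity already implies a shallow tree [1, 11]. For real-valued functions, it does not. The arithmetic average has $b_\gamma<1/\gamma$, yet a tree must read a fixed fraction of its inputs. The second half of our argument shows that a small rule base excludes such behavior.

## 4 Auxiliary Results: What If Rules Are Added, and Can the Bounds Be Improved?

**Adding the rules.** Some fuzzy systems use a weighted sum of the rules instead of their maximum. This gives an NL-Min-L network. Such a network can compute the average, so trees no longer describe what it shares with neural networks. Models with low-order interactions take their place.

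**Definition 4.** Let $A_\varepsilon(f)$ be the smallest $R\ge1$ for which $f$ is $\varepsilon$-close to a function $\sum_{k=1}^Rc_k\min_i\mu_{ki}(x_i)$ with real $c_k$. Let $I_\varepsilon(f)$ be the smallest $I$ for which $f$ is $\varepsilon$-close to a finite sum of functions of at most $I$ inputs each.

**Proposition 5.** *For every $\Lambda$-Lipschitz function $f$,*
$$I_{6\varepsilon}(f)\le C\log^2\big(2N_\varepsilon(f)\big)\cdot\log\big(2A_\varepsilon(f)\big).$$
*Conversely, if $I=I_\varepsilon(f)$, then $A_{2\varepsilon}(f)\le(Cn)^I$ and $N_{3\varepsilon}(f)\le(Cn^2)^I$.*

**Limits of improvement.** Three examples show how far our bounds could be strengthened.

**Proposition 6.** *Let $n\ge2$, and let $\bar x=(x_1+\ldots+x_n)/n$.*

- *For $f(x)=\bar x$, we have $N_\varepsilon=1$, $\log R_\varepsilon\le Cn$, and $D_{8\varepsilon}\ge n/5$.*
- *For $f(x)=\min_ix_i$, we have $R_\varepsilon=1$, $\log N_\varepsilon\le C\sqrt n\log n$, and $D_{8\varepsilon}=b_{3\varepsilon}=n$.*
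- *For $f(x)=\bar x^{\,\varepsilon/\ln n}$, we have $N_\varepsilon=R_\varepsilon=1$ and $D_{8\varepsilon}=n$.*

**Discussion.** By the first example, the power of $\log(2R_\varepsilon)$ in Proposition 1 is optimal. The average is also a controller with $R=T=n$, so the power of $T$ in Proposition 3 is optimal.

By the second example, the exponent 2 in Proposition 4 is optimal. This example also shows that the exponents 4 and 6 in Propositions 1 and 3 cannot be lowered below 2. We do not know their best values.

By the third example, the Lipschitz condition cannot be dropped.

*Comment.* The restriction to three layers is also essential. The four-layer network $-\lambda^{-1}\ln\sum_ie^{-\lambda x_i}$ differs from $\min_ix_i$ by at most $(\ln n)/\lambda$.

## A Proofs

The proofs of Propositions 1, 3, and 5 use Proposition 4. The proof of Proposition 4 uses none of the other propositions.

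**Notation.** Put $b=b_{3\varepsilon}(f)$; "sensitive" will mean $3\varepsilon$-sensitive. Let $q=\lceil\Lambda/\varepsilon\rceil$ and $\Gamma=\{0,1/q,\ldots,1\}$. Let $\mathrm{rd}$ denote rounding to a nearest point of $\Gamma$, applied to each coordinate. Then
$$|f(\mathrm{rd}(x))-f(x)|\le\varepsilon/2.$$
By $x[P\leftarrow a]$, we denote the point that coincides with $a$ on the set $P$ and with $x$ elsewhere.

**Lemma.** *Let $m\ge1$ and*
$$h=\lceil2m(q+1)\ln(2R)\rceil.\tag{1}$$
*Let $U\subseteq\{1,\ldots,n\}$. Suppose that for each of at most $R$ indices $k$, we are given an $h$-element set $V_k\subseteq U$ and values $a_{ki}\in\Gamma$, $i\in V_k$. Then there are pairwise disjoint sets $P_1,\ldots,P_m\subseteq U$ and a point $a\in\Gamma^n$ such that, for all $j$ and $k$, some $i\in P_j\cap V_k$ has $a_i=a_{ki}$.*

*Proof.* Put each $i\in U$ into one of $2m$ classes, and choose each $a_i\in\Gamma$, all uniformly and independently. A given class fails the requirement for a given $k$ with probability
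$$\Big(1-\frac1{2m(q+1)}\Big)^h\le\frac1{2R}.$$
So the expected number of classes that fail for some $k$ is at most $m$. For some outcome, at least $m$ classes do not fail. ∎

**Proof of Proposition 1.** Let $F$ be a min-max system with $R=R_\varepsilon(f)$ rules that is $\varepsilon$-close to $f$. If $F$ is of logical type, we pass to $1-F$ and $1-f$. So we may assume that $F=\max_kr_k$, where $r_k(x)=\min_i\mu_{ki}(x_i)$.

Since a tree can round each value that it reads, it suffices to compute $f(x)$ with accuracy $4\varepsilon$ for $x\in\Gamma^n$. Let $\underline\mu_{ki}$ and $\overline\mu_{ki}$ be the minimum and maximum of $\mu_{ki}$ on $\Gamma$, and let the minimum be attained at $a_{ki}$. Take $m=b+1$, and define $h$ by (1).

*The tree.* There are $m$ rounds. At the start of a round, let $U$ be the set of unread inputs. For each rule $k$, let $V_k$ consist of $h$ indices $i\in U$ with the smallest values $\underline\mu_{ki}$. If $|U|\le h$, let $V_k=U$. Let $c_k$ be the smallest of the numbers
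$$\mu_{ki}(x_i)\ \ (i\notin U),\qquad\overline\mu_{ki}\ \ (i\in V_k),\qquad\underline\mu_{ki}\ \ (i\in U\setminus V_k).\tag{2}$$
The tree knows all these numbers. It records $c=\max_kc_k$ and reads the inputs in $V_k$ for one maximizing $k$. After $m$ rounds, it returns the smallest recorded value.

*Every recorded value is at least $f(x)-4\varepsilon$.* If $|U|\le h$, then $c_k\ge r_k(x)$ for all $k$, so $c\ge F(x)\ge f(x)-\varepsilon$.

Otherwise, apply the Lemma to the sets $V_k$ of this round. At least one of the $b+1$ disjoint sets $P_j$ is not sensitive at $x$. For this set, the point $y=x[P_j\leftarrow a]$ satisfies $f(y)\ge f(x)-3\varepsilon$.

We claim that $r_k(y)\le c_k$ for every $k$. Since $y\in\Gamma^n$ and $y=x$ outside $U$, the value $r_k(y)$ does not exceed any number in the first two lists of (2). Also, $y_i=a_{ki}$ for some $i\in V_k$, so $r_k(y)\le\underline\mu_{ki}$. By the choice of $V_k$, this does not exceed any number in the third list. The claim follows, and hence
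$$c\ge F(y)\ge f(y)-\varepsilon\ge f(x)-4\varepsilon.$$

*Some recorded value is at most $f(x)+4\varepsilon$.* The sets read in the $b+1$ rounds are pairwise disjoint. So in some round, the set $V_k$ that is read is not sensitive at $x$. Replace each $x_i$, $i\in V_k$, by a point of $\Gamma$ at which $\mu_{ki}$ equals $\overline\mu_{ki}$. By (2), the resulting point $y$ has $r_k(y)\ge c_k=c$. Therefore
$$c\le F(y)\le f(y)+\varepsilon\le f(x)+4\varepsilon.$$

Thus the tree has the required accuracy. Its depth is at most
$$mh\le4(b+1)^2(q+1)\ln(2R).$$
It remains to use $q+1\le2\Lambda/\varepsilon$ and Proposition 4. ∎

**Proof of Proposition 2.** Restrict an optimal tree to $\Gamma^n$, clip its outputs to $[0,1]$, and call the resulting function $g$. Then $|g-f|\le\varepsilon$ on $\Gamma^n$. We may assume that no input is read twice. There are at most $(q+1)^D$ leaves. Each leaf is described by conditions $y_i=a_i$ for $i\in S$, with $|S|\le D$, and by an output $c$.

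*Fuzzy part.* Let $\nu(t)$ be the trapezoidal function equal to 1 for $|t|\le1/(2q)$ and to 0 for $|t|\ge1/q$. To each leaf, assign the rule
$$\min\Big(c,\ \min_{i\in S}\nu(x_i-a_i)\Big).$$
The constant $c$ can be absorbed into the membership functions.

For the leaf reached by $\mathrm{rd}(x)$, the rule has value $c\ge f(x)-2\varepsilon$ at $x$. If the rule of any leaf is positive at $x$, then this leaf is reached by a grid point within distance $1/q$ of $x$, so its output is at most $f(x)+2\varepsilon$. Hence the maximum of the rules is $2\varepsilon$-close to $f$. To get a logical system, apply this construction to $1-f$ and subtract the result from 1.

*A random rounding.* Extend $\mathrm{rd}$ from $[0,1]$ to an even function of period 2. Given $0<\beta<1$, let $d=\lceil2q/\beta\rceil$. Let $Z_1,\ldots,Z_n$ be independent, with the Fejér density
$$\frac1{2(d+1)}\left(\frac{\sin((d+1)\pi t/2)}{\sin(\pi t/2)}\right)^2\le\frac1{2(d+1)t^2}\qquad(|t|\le1).$$
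Put $Y_i=\mathrm{rd}(x_i+Z_i)$. This rounding has two properties.

- Each probability $\Pr(Y_i=a)$ is a trigonometric polynomial of degree at most $d$ in $\pi x_i$, because it is a convolution with the Fejér kernel.
- Call $i$ *bad* if $|Y_i-x_i|>1/q$. This requires $|Z_i|>1/(2q)$, so it has probability at most $2q/(d+1)\le\beta$.

*Neural part.* Take $\beta=\varepsilon/(D+1)$ and run the tree on $Y$. Each newly read coordinate is independent of the earlier ones, so the tree reads a bad coordinate with probability at most $D\beta\le\varepsilon$. If it reads none, then its leaf is also reached by a grid point within distance $1/q$ of $x$, and so $|g(Y)-f(x)|\le2\varepsilon$. Hence $x\mapsto\mathbb E\,g(Y)$ is $3\varepsilon$-close to $f$.

This function is the sum, over all leaves, of $c\prod_{i\in S}\Pr(Y_i=a_i)$. It is thus a real trigonometric polynomial with at most $\big((q+1)(2d+1)\big)^D$ frequency vectors. Each frequency vector needs one neuron, and $d\le C(D+1)$. ∎

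**Proof of Proposition 3.** Let $F$ be the controller. Take $m=2b+1$, and define $h$ by (1).

*Shortening the rules.* We first find disjoint sets $P_1,\ldots,P_m$, a point $a\in\Gamma^n$, and sets $V_k$ of size at most $h$ with the following property:

$(*)$ *On each set $X_j=\{y\in\Gamma^n:y=a\text{ on }P_j\}$, each rule $r_k$ depends only on the inputs in $V_k$.*

This is trivial if $n\le h$. Otherwise, for rules that use the minimum, let $V_k$ consist of $h$ indices with the smallest $\underline\mu_{ki}$, and let $a_{ki}$ be the corresponding minimizers. Apply the Lemma with $U=\{1,\ldots,n\}$. For $y\in X_j$, some $i\in V_k$ has $\mu_{ki}(y_i)=\underline\mu_{ki}$, and no index outside $V_k$ can give a smaller value. This proves $(*)$.

For a general t-norm, call $\mu_{ki}$ non-trivial if it is not identically 1. If a rule has at most $h$ non-trivial membership functions, let $V_k$ be the set of their indices. For each other rule, let $V_k$ consist of any $h$ such indices, and let $a_{ki}\in\{0,1\}$ be a zero of $\mu_{ki}$. By the Lemma, we can make all these other rules vanish on every $X_j$. This again proves $(*)$.

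*Computing $f$ on $X_j$.* Let $x\in\Gamma^n$ and $y=x[P_j\leftarrow a]$. We keep a set $W$ of coordinates on which $y$ is known, starting with $W=P_j$. We repeat the following round $m$ times.

1. Among all $z\in\Gamma^n$ that agree with $y$ on $W$, choose one that maximizes $M_1(z)+\ldots+M_T(z)$. Record $F(z)$.
2. In each group $l$, choose a rule $k_l$ with $r_{k_l}(z)=M_l(z)$.
3. Read the inputs in $Q=(V_{k_1}\cup\ldots\cup V_{k_T})\setminus W$, and add $Q$ to $W$.

Consider one round, and put $y'=y[Q\leftarrow z]$. The points $y'$ and $z$ lie in $X_j$ and agree on every $V_{k_l}$. By $(*)$,
$$M_l(y')\ge r_{k_l}(y')=r_{k_l}(z)=M_l(z)\quad\text{for all }l.$$
The point $y'$ is a candidate in the first step, so all these inequalities are equalities. Hence $F(z)=F(y')$. If $Q$ is not sensitive at $y$, it follows that $|F(z)-f(y)|\le4\varepsilon$.

The sets $Q$ of the $2b+1$ rounds are disjoint, so at most $b$ of them are sensitive at $y$. Thus the median of the recorded values is within $4\varepsilon$ of $f(y)$.

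*Computing $f(x)$.* We do this for every $j$. At most $b$ of the $2b+1$ sets $P_j$ are sensitive at $x$. So the median of the $m$ results is within $7\varepsilon$ of $f(x)$. Rounding a general input adds at most $\varepsilon/2$.

The number of inputs read is at most $m^2Th\le CT(b+1)^3\log(2R)$. Proposition 4 completes the proof. ∎

**Proof of Proposition 4.** Let $N=N_\varepsilon(f)$, and let $F$ be a network with $N$ neurons that is $\varepsilon$-close to $f$. Assume $b\ge1$, and take $b$ disjoint sets that are sensitive at a point $x$.

*Step 1: one variable for each set.* Passing to $1-f$ and $1-F$ if needed, we find $m\ge b/2$ points $y^1,\ldots,y^m$ that differ from $x$ on disjoint sets and satisfy $f(y^j)>f(x)+3\varepsilon$. The affine map
$$x(t)=x+\sum_{j=1}^mt_j(y^j-x)$$
sends $[0,1]^m$ into $[0,1]^n$ and does not increase distances in the maximum norm. The function $H(t)=F(x(t))-1/2$ is a network with $N$ neurons and $m$ inputs, and $|H|\le1$ on $[0,1]^m$. Denote its weight vectors by $w_k\in\mathbb R^m$.

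*Step 2: smoothing.* Put
$$\delta=\frac\varepsilon{20\Lambda},\qquad J=\frac{10}{\delta^2}.$$
Choose an infinitely differentiable function $\varphi$, with compact support in $(-\delta,\delta)$, such that $\int\varphi^2=1$ and $4\int(\varphi')^2\le J$. Such a function is obtained by approximating $\delta^{-1/2}\cos(\pi u/(2\delta))$ on $[-\delta,\delta]$, for which the last expression equals $\pi^2/\delta^2<J$.

Let $\rho=\varphi^2$. Let $\sigma=-\rho'/\rho$ where $\rho>0$, and $\sigma=0$ elsewhere. Under the density $\rho$, the function $\sigma$ has mean 0 and variance at most $J$.

Let $U,V\in\mathbb R^m$ be random vectors whose $2m$ coordinates are independent with density $\rho$. Define the smooth function
$$G(z)=\mathbb E\,H(z+U+V).$$
On the cube $K=[2\delta,1-2\delta]^m$, we have $|G|\le1$.

For $S\subseteq\{1,\ldots,m\}$, write $\partial_S=\prod_{j\in S}\partial_j$ and $\sigma_S(U)=\prod_{j\in S}\sigma(U_j)$. Moving the derivatives onto the two densities, we get
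$$\partial_S\partial_{S'}G(z)=\mathbb E\big[H(z+U+V)\,\sigma_S(U)\,\sigma_{S'}(V)\big].\tag{3}$$
The variables $\sigma_S(U)$ are pairwise orthogonal, and $\mathbb E\,\sigma_S(U)^2\le J^{|S|}$. In particular, $\mathbb E\,|\sum_j\pm\sigma(U_j)|\le\sqrt{mJ}$ for any choice of signs. Hence, for $z\in K$,
$$\sum_j|\partial_jG(z)|\le\sqrt{mJ},\qquad|\partial_j^2G(z)|\le J.\tag{4}$$

*Step 3: the key inequality.* We claim that for $1\le d\le m$,
$$\sum_{|S|=d}\ \sup_{z\in K}\big|\partial_S\partial_SG(z)\big|\le N\cdot J^d.\tag{5}$$

Let $M(z)$ be the matrix with entries $\partial_S\partial_{S'}G(z)$, where $|S|=|S'|=d$. For $z\in K$ and vectors $\alpha,\beta$, formula (3) and the Cauchy–Schwarz inequality give
$$|\alpha^{\mathsf T}M(z)\beta|\le\mathbb E\Big|\sum_S\alpha_S\sigma_S(U)\Big|\cdot\mathbb E\Big|\sum_S\beta_S\sigma_S(V)\Big|\le J^d\|\alpha\|_2\|\beta\|_2.$$

Smoothing preserves the directions of the neurons. Up to an additive constant,
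$$G(z)=\sum_{k:\,w_k\ne0}g_k(w_k\cdot z).$$
Here each $g_k$ is infinitely differentiable, because $w_k\cdot(U+V)$ has a smooth density with compact support. Therefore
$$M(z)=\sum_kg_k^{(2d)}(w_k\cdot z)\,v_kv_k^{\mathsf T},\qquad\text{where }(v_k)_S=\prod_{j\in S}w_{kj}.$$

Let $\Pi$ be the orthogonal projection onto the span of the $v_k$. It has rank at most $N$, and it does not depend on $z$. Since $M(z)=\Pi M(z)\Pi$, each coordinate vector $e_S$ satisfies
$$|\partial_S\partial_SG(z)|=|(\Pi e_S)^{\mathsf T}M(z)(\Pi e_S)|\le J^d\|\Pi e_S\|_2^2\quad\text{for all }z\in K.$$
The numbers $\|\Pi e_S\|_2^2$ add up to the rank of $\Pi$. This proves (5).

*Step 4: a polynomial of nearly logarithmic degree.* Put
$$z=(3\delta,\ldots,3\delta),\qquad a=1-5\delta,\qquad\eta=\frac\varepsilon{2J},\qquad\theta=\frac\eta{a+\eta}.$$
Then $\eta\le\delta$ and $\theta\ge\eta$. Let $\xi$ equal $a$ with probability $\theta$, and $-\eta$ otherwise. Then $\mathbb E\,\xi=0$ and $\mathbb E\,\xi^2=a\eta$.

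By Taylor's formula with integral remainder, there is a non-negative measure $\kappa$ on $[-\eta,a]$, of total mass $a\eta/2\le\eta/2$, such that every smooth $\psi$ satisfies
$$\mathbb E\,\psi(\xi)-\psi(0)=\int\psi''\,d\kappa.\tag{6}$$

For $p\in[0,1]$, let $X\in\mathbb R^m$ have independent coordinates, each equal to a copy of $\xi$ with probability $p$, and to 0 otherwise. Then $z+X\in K$, so the function
$$P(p)=\mathbb E\,G(z+X)$$
satisfies $|P|\le1$ on $[0,1]$.

By (6), averaging over one coordinate sends $\psi$ to $\psi(0)+p\int\psi''\,d\kappa$. Doing this in every coordinate, we get $P(p)=\sum_{d=0}^mc_dp^d$, where
$$c_d=\sum_{|S|=d}\int\partial_S\partial_SG\Big(z+\sum_{j\in S}t_je_j\Big)\prod_{j\in S}d\kappa(t_j).$$
All points in these integrals lie in $K$. So, by (5),
$$|c_d|\le N(\eta J/2)^d\le N\,2^{-d}\qquad(d\ge1).$$

Let $\ell=\lfloor\log(2N)\rfloor\ge1$. On $[0,1]$, the terms of degree above $\ell$ contribute at most $N2^{-\ell}\le1$. So the remaining polynomial is bounded by 2 in absolute value. Markov's inequality [5] states that a polynomial $Q$ of degree at most $\ell$ satisfies $\max_{[0,1]}|Q'|\le2\ell^2\max_{[0,1]}|Q|$. Applying it at $p=0$, we get
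$$c_1\le4\ell^2.\tag{7}$$

*Step 5: the sensitive sets make $c_1$ large.* By the definition of $P$,
$$c_1=\sum_{j=1}^m\Big[\theta\big(G(z+ae_j)-G(z)\big)+(1-\theta)\big(G(z-\eta e_j)-G(z)\big)\Big].$$
In the maximum norm, $z+U+V$ is within $5\delta$ of 0, and $z+ae_j+U+V$ is within $5\delta$ of $e_j$. Since $x(0)=x$ and $x(e_j)=y^j$, the Lipschitz condition and the accuracy of $F$ give
$$G(z+ae_j)-G(z)\ge3\varepsilon-10\Lambda\delta-2\varepsilon=\varepsilon/2.$$
By Taylor's formula and (4),
$$\sum_j|G(z-\eta e_j)-G(z)|\le\eta\sqrt{mJ}+\frac{m\eta^2J}2=\eta\sqrt{mJ}+\frac{m\eta\varepsilon}4.$$
Since $\theta\ge\eta$, we conclude that
$$c_1\ge\eta\Big(\frac{m\varepsilon}4-\sqrt{mJ}\Big).\tag{8}$$

Put $u=\varepsilon\sqrt{m/J}$. Inequalities (7) and (8) give $u^2/4-u\le8\ell^2$, so
$$u\le2+\sqrt{4+32\ell^2}\le8\ell.$$
Finally,
$$b\le2m\le\frac{128J\ell^2}{\varepsilon^2}=512000\,\Lambda^2\varepsilon^{-4}\ell^2.\qquad∎$$

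**Proof of Proposition 5.** Let $F=\sum_kc_kr_k$ have $R=A_\varepsilon(f)$ rules and be $\varepsilon$-close to $f$. Take $m=\lceil(b+1)/\varepsilon\rceil$, and define $h$ by (1). The proof of $(*)$ works for every $m$. So, on $\Gamma^n$, the function
$$g(x)=\frac1m\sum_{j=1}^mF(x[P_j\leftarrow a])$$
is a sum of functions of at most $h$ inputs each.

Replacing $F$ by $f$ in this average changes it by at most $\varepsilon$. The value $f(x[P_j\leftarrow a])$ is within $3\varepsilon$ of $f(x)$ for all but at most $b\le\varepsilon m$ indices $j$, and it is always within 1 of $f(x)$. Hence $|g-f|\le5\varepsilon$ on $\Gamma^n$, and $g(\mathrm{rd}(x))$ is $6\varepsilon$-close to $f$. Proposition 4 gives the required bound on $h$.

For the converse, let $g$ be a sum of functions of at most $I$ inputs each that is $\varepsilon$-close to $f$.

*Rules.* On $\Gamma^n$, the function $g$ is a linear combination of the indicators of the events "$y_i\ge a_i$ for all $i\in S$", where $|S|\le I$ and $a_i\in\Gamma\setminus\{0\}$. There are at most $(nq+1)^I$ such events.

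Let $\tau$ be uniform on $[0,1)$, and put $y_i=\lfloor qx_i+\tau\rfloor/q$, with the same $\tau$ for all $i$. Then $|y_i-x_i|\le1/q$, so $x\mapsto\mathbb E\,g(y)$ is $2\varepsilon$-close to $f$. The probability of the above event is the minimum, over $i\in S$, of the numbers $1+q(x_i-a_i)$ clipped to $[0,1]$; for empty $S$, it is 1. This is one rule, so $A_{2\varepsilon}(f)\le(nq+1)^I$.

*Neurons.* Use the random rounding $Y$ from the proof of Proposition 2, with $\beta=\varepsilon/n$. With probability at least $1-\varepsilon$, no coordinate is bad. Therefore
$$|\mathbb E\,g(Y)-f(x)|\le\varepsilon+\mathbb E\,|f(Y)-f(x)|\le3\varepsilon.$$
The function $\mathbb E\,g(Y)$ is a trigonometric polynomial in $\pi x$. Each of its integer frequency vectors has at most $I$ non-zero entries, all of absolute value at most $d\le Cn$. There are at most $(2dn+1)^I\le(Cn^2)^I$ such vectors. ∎

**Proof of Proposition 6.** If a tree of accuracy $8\varepsilon$ cannot distinguish two points, then the values of $f$ at these points differ by at most $16\varepsilon\le4/5$.

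*The average.* One neuron computes it. Since $D_{\varepsilon/2}\le n$, Proposition 2 gives $R_\varepsilon\le C^n$. Run a tree of depth $D$ on the point 0, and then set all unread inputs to 1. This changes $f$ by at least $(n-D)/n$. Hence $D\ge n/5$.

*The minimum.* One rule computes it. At the point $(1,\ldots,1)$, setting any one input to 0 changes $f$ by 1. Hence $D_{8\varepsilon}=b_{3\varepsilon}=n$.

For each fixed accuracy, the conjunction of $n$ bits can be approximated on $\{0,1\}^n$ by a multilinear polynomial of degree $O(\sqrt n)$ [12]. Take such a polynomial with accuracy $\varepsilon/3$. Substitute the truth values of the inequalities $x_i>t$, and integrate over $t\in[0,1]$. The conjunction becomes $\min_ix_i$, and each monomial becomes a function of at most $C\sqrt n$ inputs. Thus $I_{\varepsilon/3}\le C\sqrt n$, and Proposition 5 gives $\log N_\varepsilon\le C\sqrt n\log n$.

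*The power of the average.* Put $\alpha=\varepsilon/\ln n$. One neuron computes $\bar x^{\,\alpha}$. Since
$$e^{-\varepsilon}\max_ix_i^\alpha\le\bar x^{\,\alpha}\le\max_ix_i^\alpha,$$
the function is $\varepsilon$-close to a logical system with one rule. At the point 0, setting any one input to 1 changes $f$ by $e^{-\varepsilon}>4/5$. Hence $D_{8\varepsilon}=n$. ∎
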